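# Deciding coherence in relational networks of conditional preferences

Claude

*Autonomous unpublished manuscript*

**Abstract** A relational conditional preference network (RCP-net) is *coherent* if it induces a strict partial order on the outcomes of every database. Acyclic networks are always coherent. This paper determines when the coherence of a cyclic network can be checked. With the mode, the median or the mean as aggregator, coherence is undecidable already for two attributes that depend on each other across a single reference. One of the two attributes can be a rating on a fixed scale, with 14 values for the median and 18 for the mode. With the minimum and the maximum, coherence is decidable exactly when the references form a hierarchy, and it is $h$-EXPSPACE-complete for every hierarchy of height $h$.

**Keywords** Conditional preferences · Relational networks · Coherence · Aggregation · Decidability

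## 1 Introduction

A preference model should never imply that an outcome is strictly better than itself. For conditional preference networks (CP-nets), this is guaranteed when the dependency graph is acyclic (Boutilier et al. 2004). For cyclic networks it may fail, but it can be tested in polynomial space (Goldsmith et al. 2008).

Koriche (2012) lifted CP-nets to relational domains. His RCP-nets are templates in which the preference over an attribute of one object depends on *aggregates* of the attributes of related objects. A template is coherent if it avoids preference cycles on every database. Koriche proved that acyclic templates are coherent. He also noted that mutual influence calls for cyclic templates, and proposed to look for coherent ones.

This raises a prior question: given a cyclic RCP-net, can we tell whether it is coherent? Consider the simplest form of mutual influence. The preferred status of a movie depends on the median rating of its critics, and the preferred rating of each critic depends on the status of the movie. The critics are anonymous, do not see each other, and are never obliged to change their ratings. The movie sees one value on a fixed scale. One might expect that testing a bounded number of critics is enough.

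We show that no algorithm decides the coherence of such networks. For any finite set of nonnegative rational matrices, we construct a two-attribute network that is coherent if and only if every product of the matrices has spectral radius at least one. The construction works with the mode alone, the median alone, or the mean alone.

The remaining aggregators on Koriche's list are the minimum and the maximum. For this pair, the answer depends on the schema. Coherence is decidable when the references form a hierarchy, and each level of the hierarchy costs one exponential. On every other schema it is undecidable.

Section 2 gives the background and Sect. 3 states the classification. The mode, median and mean are treated in Sect. 4, and the minimum and maximum in Sect. 5. Related work is discussed in Sect. 6, and open questions in Sect. 7.

## 2 Preliminaries

We recall the definitions of Koriche (2012). A schema has *classes*, *attributes* $X.A$ with finite domains, and *references* between classes. Its *reference graph* $H$ has an edge $X\to Y$ for each reference $X.Y$. A *chain* is a path with distinct nodes in the underlying undirected graph, possibly reduced to one class. We assume that $H$ has no loops or pairs of opposite edges, so a chain determines its references.

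A *skeleton* assigns a finite set of objects to each class and a function to each reference. An *outcome* also gives values to the attributes of all objects. The *term* $\gamma(X.R.A)$, evaluated at an object $o$, applies the aggregator $\gamma$ to the $A$-values of the objects reached from $o$ along the chain $X.R$.

Domains are identified with integer intervals, and ties go to the smaller value. Thus the mode is the least most frequent value, the median of $n$ values has rank $\lceil n/2\rceil$, and the mean is rounded to the nearest integer with halves rounded down. On the empty vector, the minimum returns the greatest value and the other aggregators return the least.

An *RCP-net* gives each attribute $X.A$ a set of *parent* terms rooted at $X$, not including $X.A$ itself. It also gives a table that maps each tuple of parent values to a strict partial order on the domain of $A$. Uncontrollable attributes are treated as having empty orders. A *flip* changes one attribute of one object to a value that is preferred in the current table entry. The network is *coherent* if no skeleton admits a cycle of flips. Since a skeleton has finitely many outcomes, it admits a cycle exactly when it admits an infinite sequence of flips.

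We use two known undecidable problems.

- **Probabilistic automata** (Rote 2024, Theorem 2). Given finitely many rational row-stochastic $6\times6$ matrices, a rational probability vector $\pi$ and a rational $f\in[0,1]^6$, is $\pi^\top Sf>1/2$ for some (possibly empty) product $S$ of the matrices?
- **Periodic tiling** (Gurevich and Koryakov 1972). Given a finite set of tiles with horizontal and vertical compatibility relations, is there a tiling of the plane that is periodic in both directions?

Finally, let $\exp_0(n)=n$ and $\exp_{h+1}(n)=2^{\exp_h(n)}$. The class $h$-EXPSPACE consists of the problems solvable in space $\exp_h(n^{O(1)})$, so that $0$-EXPSPACE is PSPACE.

## 3 The coherence problem

Let $\Gamma$ be a nonempty subset of $\{\mathit{mode},\mathit{median},\mathit{mean},\min,\max\}$ containing both or neither of $\min$ and $\max$.

**Definition 1** An instance of $\mathrm{Coh}(H,\Gamma)$ is a schema with reference graph $H$, together with an RCP-net whose aggregators are in $\Gamma$ and whose tables are listed explicitly. The question is whether the network is coherent.

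*Example 1* Critics rate a movie low, mid or high, and its release is limited or wide. The nonempty table entries are:

| Attribute | Condition | Preference |
|---|---|---|
| Rating | release is limited | high ≻ low |
| Rating | release is wide | low ≻ high |
| Release | median rating is mid | wide ≻ limited |
| Release | median rating is low | limited ≻ wide |

With one critic there is no cycle, since a rating never changes to or from mid. Now take a limited release and the ratings (low, low, mid). The first rating flips to high, the release to wide, the rating back to low, and the release back to limited. The network is incoherent, and its cycle relies on a critic who never moves.

We call $H$ a *hierarchy* if it is acyclic and each class has at most one outgoing reference. Its *height* is the number of edges on a longest directed path.

**Theorem 1** *Fix $H$ and $\Gamma$.*

(a) *If $H$ has a reference and $\Gamma$ contains the mode, the median or the mean, then $\mathrm{Coh}(H,\Gamma)$ is undecidable.*

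(b) *If $\Gamma=\{\min,\max\}$ and $H$ is not a hierarchy, then $\mathrm{Coh}(H,\Gamma)$ is undecidable.*

(c) *In all remaining cases, $H$ is a hierarchy of some height $h$, and $\mathrm{Coh}(H,\Gamma)$ is $h$-EXPSPACE-complete.*

*All lower bounds hold with a number of parents per attribute bounded by a constant depending only on $H$.*

Part (a) follows from Corollary 1, part (b) is Theorem 3, and part (c) follows from Theorems 4 and 5. For (c), note that without references every aggregator is applied to a single value, so $\Gamma$ is irrelevant. Our constructions use only some classes of $H$. The others receive no attributes, and we complete a skeleton by giving them one object each and defining unused references arbitrarily.

The classification also holds for the *bipartite* orderings used in Koriche's learning results. In these, the values of a nonempty set, possibly the whole domain, are preferred to all remaining values.

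**Lemma 1** *Any RCP-net can be transformed in polynomial time into a bipartite-ordered one, with the same reference graph and at most one more parent per attribute, that is coherent if and only if the original is.*

*Proof* For each attribute $A$ with at least two values, add in the same class an attribute $A'$ whose values are the pairs $(u,v)$ of distinct values of $A$. When $A=u$, the pairs starting with $u$ are preferred to all other pairs. When $A'=(u,v)$, the new entry of $A$ prefers $v$ to all other values if $v\succ u$ in the old entry, and is empty otherwise.

An old cycle is simulated by setting $A'$ to $(u,v)$ before each flip of $A$ from $u$ to $v$. Conversely, take a new cycle and an object. While one of $A,A'$ is fixed, the other flips at most once, so either both change or neither does. When $A'$ flips to $(u,v)$, we have $A=u$. Until $A'$ flips again, $A$ can only go from $u$ to $v$, and only if this is an old flip. Forgetting the new attributes therefore leaves an old cycle. □

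## 4 Mode, median and mean

A *two-attribute network* uses one reference $X\to Y$ and attributes $X.A$ and $Y.B$. The only parent of $X.A$ is $\gamma(X.Y.B)$, which is the $B$-value of the referenced object. The only parent of $Y.B$ is $\gamma(Y.X.A)$. We call $X$-objects *critics* and $Y$-objects *movies*, and write $D$ for the domain of $A$. The critics of one movie form a *histogram* $c\in\mathbb N^D$.

### 4.1 Programs

A *program* is a finite sequence of commands of two kinds.

- The *move* $u\to v$, for $u\ne v$, lets any number of critics, possibly zero, change their value from $u$ to $v$.
- The *test* $\langle T\rangle$, for $T\subseteq D$, can be passed only if $\gamma(c)\in T$.

We abbreviate the sequence $u\to v;\ v\to u$ by $u\leftrightarrow v$, and write tests as $\langle v\rangle$, $\langle <v\rangle$, and so on.

**Lemma 2** *Given finitely many programs, each containing two tests with disjoint sets, one can construct a two-attribute network for which the following are equivalent:*

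(i) *the network is incoherent;*

(ii) *some nonempty sequence of the programs can lead from a histogram back to itself;*

(iii) *some infinite sequence of the programs can be executed from some histogram.*

*Proof* The values of $B$ are the occurrences of commands and one further value, the hub. When $B$ is a move $u\to v$, the entry of $A$ is the single preference $v\succ u$. Otherwise it is empty.

For each program, draw a directed cycle from the hub through its commands and back. For $a\in D$, call an edge *enabled* unless it leaves a test whose set omits $a$. Every program has a disabled edge, so the enabled edges form an acyclic graph. Its transitive closure, with later values preferred, is the entry of $B$ for $a$.

Distinct movies do not interact, so an incoherent network has a cycle involving a single movie. In that cycle $B$ must change, since otherwise critics move in only one direction. Expanding each flip of $B$ into enabled edges gives a closed walk through the hub, which proves (ii). Clearly (ii) implies (iii). An execution as in (iii) is an infinite sequence of flips on one skeleton, which gives (i). □

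### 4.2 Registers

A move does not specify how many critics take part. We therefore aim for arithmetic in which errors of any size are possible, but only in one direction.

**Definition 2** A *register system* with $s$ registers consists of a domain $D$, a map assigning *contents* $x\in\mathbb Z^s$ to each histogram, and programs $\mathrm{Free}(j)$, $\mathrm{Add}(j,i)$ and $\mathrm{Sub}(j,i)$, for $i\ne j$, with the following properties.

**(R1)** Each $\mathrm{Add}(j,i)$ contains two tests with disjoint sets.

**(R2)** If an execution changes the contents from $x$ to $x'$, then $x'\ge0$ and the registers not named are unchanged. Moreover,
$$\begin{aligned}
\mathrm{Add}(j,i)&:\quad x_i'\ge x_i\ \text{ and }\ x_j'>x_j+x_i,\\
\mathrm{Sub}(j,i)&:\quad x_i'\ge x_i\ \text{ and }\ x_j'>x_j-x_i'.
\end{aligned}$$

**(R3)** Define the *ideal result* $x^*$ by replacing $x_j$ with any prescribed natural number for Free, with $x_j+x_i$ for Add, and with $\max(0,x_j-x_i)$ for Sub. For each $Z$ there are histograms $e(x)$ with contents $x\in\{0,\dots,Z\}^s$ such that, if all entries of $x$ and $x^*$ are at most $Z-5$, the program can lead from $e(x)$ to some $e(x')$ with $\|x'-x^*\|_\infty\le5$.

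For the median, a register is the number of critics holding a given value.

**Lemma 3** *The median has a register system with $|D|=s+2$.*

*Proof* Let $D=\{0,\dots,s+1\}$ and $x_i=c_i$. Write $E$ for $0\leftrightarrow s+1$. Put $w=0$ if $j>i$, and $w=s+1$ if $j<i$. Define
$$\begin{aligned}
\mathrm{Free}(j)&:\quad j\leftrightarrow0,\\
\mathrm{Add}(j,i)&:\quad E;\ \langle<i\rangle;\ w\to j;\ \langle>i\rangle;\ E,\\
\mathrm{Sub}(j,i)&:\quad 0\to i;\ E;\ \langle i\rangle;\ j\to w;\ \langle i\rangle;\ E,
\end{aligned}$$
where the two tests of Add are exchanged if $j<i$. Property (R1) is clear.

Let $n$ be the number of critics, $m=\lceil n/2\rceil$, and $L$ the number of critics with a value below $i$. The median is below $i$ if $L\ge m$, equal to $i$ if $m-c_i\le L<m$, and above $i$ if $L<m-c_i$. Each critic moving between $w$ and $j$ changes $L$ by one and leaves $c_i$ unchanged. Hence more than $x_i$ critics enter $j$ in Add, and fewer than $x_i'$ leave $j$ in Sub. This proves (R2).

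For (R3), fix $n$ large in terms of $s$ and $Z$, and let $e(x)$ place all critics outside the registers at $0$. The first $E$ can then give $L$ any value within $Z+1$ of $m$, with enough critics at $w$. Add can be executed by moving $x_i+1$ critics to $j$. Sub can be executed by adding one critic to $i$ and removing $\min(x_i,x_j)$ from $j$. The last $E$ empties the value $s+1$. Free can reach its ideal result exactly. □

For the mode, a register is the number of critics by which a value falls short of a reference value.

**Lemma 4** *The mode has a register system with $|D|=s+6$.*

*Proof* Use one value per register and six more values $z,w,a,b,p,t$, of which $z$ is the least in $D$. No move involves $z$. Define the *surplus* $g_v=c_v-c_z$ and put $x_i=-g_i$. The test $\langle z\rangle$ holds exactly when all surpluses are at most zero. For $v\ne z$, the test $\langle v\rangle$ implies that $g_v>0$ and that $g_v\ge g_u$ for all $u$.

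Let $\mathrm{Free}(j)$ be $j\leftrightarrow w;\ \langle z\rangle$. The program $\mathrm{Add}(j,i)$ consists of lines 1, 2a, 3, 4 below, and $\mathrm{Sub}(j,i)$ of lines 1, 2b, 3, 4.
$$\begin{array}{ll}
1.&\langle z\rangle;\ t\to b;\ p\leftrightarrow w;\ \langle b\rangle;\ p\to i\\
2\mathrm a.&j\to a;\ \langle a\rangle;\ b\leftrightarrow w;\ a\leftrightarrow w\\
2\mathrm b.&a\leftrightarrow w;\ \langle b\rangle;\ a\to j;\ b\leftrightarrow w;\ \langle a\rangle;\ a\leftrightarrow w\\
3.&\langle p\rangle;\ p\leftrightarrow w;\ \langle i\rangle;\ i\leftrightarrow w;\ \langle z\rangle\\
4.&i\to t;\ \langle t\rangle;\ t\leftrightarrow w;\ \langle z\rangle
\end{array}$$
Property (R1) is clear, and the final tests give $x'\ge0$. Let $\eta$ be the surplus of $b$ at the test $\langle b\rangle$ of line 1. At that moment $g_p\le\eta$ and $g_a\le0$. Also $g_t\le-\eta$, because $t\to b$ preserves $g_t+g_b\le0$.

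In line 3, the test $\langle p\rangle$ shows that fewer than $\eta$ critics went from $p$ to $i$. The test $\langle i\rangle$ shows that more than $x_i$ did. Line 4 starts with $g_i\le0$ and moves more than $\eta$ critics out of $i$. Hence
$$x_i<\eta<x_i'.$$
In line 2a, the surplus of $a$ must reach that of $b$, so $x_j'\ge x_j+\eta$. In line 2b, we have $g_a\le\eta$ before $a\to j$ and $g_a>0$ after it, so $x_j'>x_j-\eta$. This proves (R2).

For (R3), let $K=2(s+4)Z$. Define $e(x)$ by $c_z=K$, $g_i=-x_i$, $g_a=g_b=g_p=g_t=0$ and $g_w=-K/2+\sum_ix_i$. As long as the surpluses other than $g_w$ lie in $[-Z,Z]$, we have $-K\le g_w\le0$. Thus all counts are nonnegative and $w$ is never the mode. Free can reach its ideal result exactly. For Add and Sub, put $\eta=x_i+4$ and proceed as follows.

- In line 1, move $\eta$ critics to $b$, raise $g_p$ to $\eta-1$, and move $x_i+1$ critics to $i$. Now $g_p=2$ and $g_i=1$.
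- In line 2a, move $\eta+1$ critics to $a$.
- In line 2b, raise $g_a$ to $\eta-1$ and move $\min(x_i,x_j)$ critics to $j$. This leaves $g_a\ge3$ and $g_j\le0$.
- In line 4, move $\eta+1$ critics to $t$.

Every other exchange $v\leftrightarrow w$ resets $g_v$ to zero. All tests pass and $x_i'=x_i+5$. The final value of $x_j$ is $x_j+x_i+5$ for Add and $\max(0,x_j-x_i)$ for Sub. □

For the mean, linear inequalities between registers can be tested directly.

**Lemma 5** *The mean has a register system whose domain depends only on $s$.*

*Proof* Add a scratch register $t=s+1$. Each value will have a *kind* in $\{0,\dots,s+1\}$, and $x_k$ is the number of critics whose value has kind $k$. Consider the linear forms $x_j-x_t$ and $x_t-x_j\pm x_i$, for distinct $i,j\le s$. Their coefficients $f_k$ are in $\{-1,0,1\}$, and we put $f_0=0$.

Let $K=3(s+2)$, and give each form $f$ its own block $\{\theta,\dots,\theta+2K-1\}$ of the domain. For $k\ge1$, the *entry* $\theta+3k$ and its *exit* $\theta+K+3k+f_k$ have kind $k$. Kind $0$ has two entries $\theta,\theta+1$, with respective exits $\theta+K,\theta+K+1$. These values are all distinct, and all other values have kind $0$.

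Choose a *home* value of each kind. Let $E$ consist of the moves from every other value to its home, followed by the reverse moves. Define
$$\mathrm{Check}(f):\quad E;\ \langle\le\theta\rangle;\ \text{each entry of the block}\to\text{its exit};\ \langle>\theta+K\rangle;\ E.$$
This program preserves kinds. The exact average is at most $\theta+\frac12$ at the first test and exceeds $\theta+K+\frac12$ at the second. So the sum of the $n$ values grows by more than $nK$. A critic of kind $k$ contributes either $0$ or $K+f_k>0$, so the growth is at most $nK+f(x)$. Hence $f(x)>0$.

Conversely, suppose that $f(x)>0$ and that $n$ is even and large compared with the registers. Put every critic on an entry of its kind, with $n/2-\sum_k3kx_k$ of them on $\theta+1$. The average is exactly $\theta+\frac12$. Moving all critics to their exits then passes the second test.

Let $\mathrm{Free}(j)$ exchange critics between the homes of kinds $j$ and $0$. Define Add with the upper sign, and Sub with the lower sign, as
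$$\mathrm{Free}(t);\ \mathrm{Check}(x_t-x_j\mp x_i);\ \mathrm{Free}(j);\ \mathrm{Check}(x_j-x_t);\ \mathrm{Free}(t).$$
Properties (R1) and (R2) follow. For (R3), fix a large even $n$ and let $e(x)$ have all critics at home and $x_t=0$. The three calls of Free choose $x_j^*+1$, $x_j^*+2$ and $0$. □

### 4.3 Matrix products

One-sided errors suffice to enforce an inequality $x'>Mx$. A sequence of such inequalities can return to its starting vector only if the product of the matrices contracts it.

**Theorem 2** *Let $\gamma$ be the mode, the median or the mean. From a finite set $\mathcal M$ of nonnegative rational $r\times r$ matrices, one can construct a two-attribute network with aggregator $\gamma$ that is coherent if and only if every nonempty product of matrices from $\mathcal M$ has spectral radius at least $1$. The domain $D$ depends only on $\gamma$ and $r$.*

*Proof* Take a register system with registers $x_1,\dots,x_r,y_1,\dots,y_r$. For $M\in\mathcal M$, choose an integer $q\ge1$ such that $qM$ is integral. The program $P_M$ has two phases.

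1. For each $j$, run $\mathrm{Free}(y_j)$ and then, for each $i$, run $\mathrm{Add}(y_j,x_i)$ exactly $qM_{ji}$ times.
2. For each $j$, run $\mathrm{Free}(x_j)$, then $\mathrm{Sub}(y_j,x_j)$ exactly $q$ times, and then $\mathrm{Add}(x_j,y_j)$.

By (R1), Lemma 2 turns these programs into a network.

Consider any execution of $P_M$, and let $x$ and $x'$ be the initial and final contents of the first $r$ registers. These registers do not decrease in phase 1, so that phase ends with $y\ge qMx$. Let $\xi$ and $\upsilon$ be the contents of $x_j$ and $y_j$ after the $q$ subtractions. Since $x_j$ does not decrease during them, (R2) gives $\upsilon>q(Mx)_j-q\xi$, and also $\upsilon\ge0$. Therefore
$$x_j'>\xi+\upsilon\ge\xi+\upsilon/q>(Mx)_j.\tag{1}$$

If the network is incoherent, some sequence $P_{M_1},\dots,P_{M_k}$ returns to its initial histogram. By (R2) and (1), the corresponding vector satisfies $x>0$ and $x>M_k\cdots M_1x$. The product is thus a strict contraction for the maximum norm weighted by $x$, and its spectral radius is less than $1$.

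Conversely, suppose that $M_k\cdots M_1$ has spectral radius less than $1$. Execute each $P_M$ according to (R3), prescribing $0$ in $\mathrm{Free}(y_j)$ and $\lceil y_j/q\rceil$ in $\mathrm{Free}(x_j)$. The ideal results would give $x_j'=\lceil(Mx)_j\rceil$. Each of the finitely many calls errs by at most $5$. So there is a constant $C$, independent of $Z$, such that
$$x'\le Mx+C\mathbf 1$$
and every register value written is at most $C(1+\|x\|_\infty)$.

Start from $e(0)$ and repeat $P_{M_1},\dots,P_{M_k}$. Since $\sum_\ell(M_k\cdots M_1)^\ell$ converges, all contents and ideal results stay below a bound independent of $Z$. For $Z$ large enough, the execution therefore continues forever. By Lemma 2, the network is incoherent. □

**Corollary 1** *For each of the mode, the median and the mean, coherence of two-attribute networks is undecidable for a fixed domain $D$. One can take $|D|=14$ for the median and $|D|=18$ for the mode.*

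*Proof* We use the rank-one device of Blondel and Tsitsiklis (2000). Given a probabilistic automaton as in Sect. 2, let $\mathcal M$ consist of its matrices and $R=2(\mathbf 1-f)\pi^\top$. A product without $R$ is stochastic and has spectral radius $1$. Any other product is, up to cyclic rotation, of the form $RS_1\cdots RS_k$, where each $S_i$ is a possibly empty product of the stochastic matrices. Its spectral radius is
$$\prod_{i=1}^k2\,(1-\pi^\top S_if).$$
Hence some product has spectral radius less than $1$ if and only if $\pi^\top Sf>1/2$ for some $S$. Apply Theorem 2 with $r=6$, which uses $12$ registers. □

Incoherence can always be confirmed by searching through skeletons. It follows that the coherent two-attribute networks are not recursively enumerable, so no system of effectively checkable certificates characterizes them. It also follows that no computable function of the network bounds the number of critics needed to exhibit a cycle.

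## 5 Minimum and maximum

Throughout this section, $\Gamma=\{\min,\max\}$.

### 5.1 Schemas that are not hierarchies

Klinkhamer and Ebnenasir (2013) related cycles on directed rings of processes to periodic tilings. We adapt their argument so that it is sound on arbitrary skeletons, where an object may have many neighbours, some of which never move.

**Theorem 3** *If $H$ is not a hierarchy, then $\mathrm{Coh}(H,\Gamma)$ is undecidable.*

*Proof* Either some class $W$ references two classes $Y$ and $Z$, or $H$ has a directed cycle. In the first case, use the chains $Y.W.Z$ and $Z.W.Y$. In the second, use an edge $Y\to Z$ of the cycle and the remaining path from $Z$ to $Y$. The *neighbours* of an object of $Y$ or $Z$ are the objects it reaches along its chain.

Given a tile set, let $\Sigma$ be the set of pairs of a tile and a parity bit. Order it linearly, with extra elements $\bot<\Sigma<\top$. Both classes have a fixed colour in $\mathbb Z_3$, a state in $\Sigma$, and attributes $lo_c,hi_c\in\Sigma\cup\{\bot,\top\}$ for each $c\in\mathbb Z_3$.

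An object of colour $c$ *displays* $a\in\Sigma$ if $lo_c=hi_c=a$. It *reads* $a\in\Sigma$ if $\min lo_{c-1}=\max hi_{c-1}=a$ over its neighbours. Its only flips are the following.

- If $lo_c\le hi_c$, either of the two may flip to the current state, provided that the inequality is preserved.
- If the object displays its state and reads $a$, the state may flip to one of opposite parity whose tile fits above the current tile and to the right of the tile of $a$. The new parity must equal that of $a$ in class $Z$, and differ from it in class $Y$.

No table entry contains two consecutive edges, so all entries are strict partial orders.

Suppose that $\tau(i,k)$ is a tiling with period $m$ in both directions. Take objects $o_i$, for $i\in\mathbb Z_{6m}$, of colour $i\bmod3$, in class $Y$ for even $i$ and in $Z$ for odd $i$. Choose the references so that the neighbours of $o_i$ are $o_{i\pm1}$ in the first case and $o_{i-1}$ in the second. For colours other than an object's own, set $lo=\top$ and $hi=\bot$. Then $o_i$ reads what $o_{i-1}$ displays. After round $k$, let $o_i$ hold and display
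$$\big(\tau(i,k-\lfloor i/2\rfloor),\ k\bmod2\big).$$
Each round can be carried out by updating first the even objects and then the odd ones. This gives an infinite sequence of flips.

Conversely, take a cycle on any skeleton and repeat it in both directions of time. Let $n(o)$ be the number of state flips of $o$ per period, and call $o$ *active* if $n(o)>0$. An inactive object makes no flips, since $lo_c$ and $hi_c$ can only move to its constant state. So active objects exist. An active object displays its successive states during successive time intervals, one interval per state flip.

Let $o$ be active, of colour $c$. The values it reads at consecutive state flips have opposite parities. So some neighbour $o'$ changes $lo_{c-1}$ or $hi_{c-1}$. This neighbour is active, has colour $c-1$, and always satisfies $lo_{c-1}\le hi_{c-1}$. Whenever $o$ reads $a$, the object $o'$ must therefore display $a$. Distinct state flips of $o$ thus fall in distinct display intervals of $o'$, and $n(o)\le n(o')$.

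The map $o\mapsto o'$ has a cycle, on which $n$ is constant. On that cycle, each display interval of $o'$ contains exactly one state flip of $o$. Hence the column of successive tiles of $o'$, suitably shifted, fits to the left of the column of $o$. These periodic columns and their shifts form a finite set in which each column has a compatible left neighbour. Following left neighbours until a column repeats gives a doubly periodic tiling. □

### 5.2 Deciding coherence on hierarchies

Over a hierarchy, a skeleton is a forest. The *members* of an object are the objects that reference it. A chain first goes up a tree and then down, so distinct trees do not interact. The idea of the decision procedure is that duplicating a subtree changes no minimum or maximum.

**Theorem 4** *If $H$ is a hierarchy of height $h$, then $\mathrm{Coh}(H,\Gamma)$ is in $h$-EXPSPACE.*

*Proof* Label each object of a tree with its class, its current values, and a second tuple of values that never changes. Call the tree *diagonal* if the two tuples agree at every object. A cycle is the same as a nonempty sequence of flips between diagonal trees.

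A *folding* of $T$ onto $U$ is a label-preserving map that sends the root to the root, and the members of each object *onto* the members of its image. It maps the set reached from an object along a chain onto the set reached from its image, so it preserves all terms. We need two further facts.

(i) If $T$ folds onto $U$ and $U\to U'$ is a flip at $u$, then flipping the preimages of $u$ one by one leads from $T$ to a tree that folds onto $U'$. These flips do not interfere, because a chain never returns to its first class.

(ii) If $T$ and $U$ fold onto the same tree, then some tree folds onto both. Its objects are the pairs of an object of $T$ and an object of $U$ with equal images.

The *type* of an object is its label together with the set of types of its members. Merging siblings of equal type, from the leaves up, folds a tree onto its *core*. Foldings preserve types, and hence cores. For an input of size $n$ there are $2^{n^{O(1)}}$ labels, so by induction on the height a core has size at most $\exp_h(n^{O(1)})$.

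Draw an edge from a core $R$ to a core $R'$ if some flip $U\to U'$ has these cores. A witness $U$ of size $\exp_h(n^{O(1)})$ can be found by marking the flipped object, taking the core of the marked tree, and erasing the mark.

A cycle gives a nonempty path between diagonal cores. Conversely, given such a path, we build a sequence of flips from a diagonal tree to a tree $T$ whose core is the current node of the path. Initially $T$ is the first core. Let $U\to U'$ witness the next edge. By (ii), some $W$ folds onto both $T$ and $U$. Let each object of $W$ copy the history of its image in $T$. By (i), this is a sequence of flips from a diagonal tree to $W$, and we can append the lift of $U\to U'$. At the end of the path we reach a diagonal tree, and so obtain a cycle.

The path can be guessed one edge at a time in space $\exp_h(n^{O(1)})$. Savitch's theorem completes the proof. □

### 5.3 A matching lower bound

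Fix a path $X_0\to\cdots\to X_h$ in the hierarchy. A *parallel program* is a finite flowchart acting on one tree, with attributes as variables. An instruction stops, branches on a designated flag of the root, or assigns a variable simultaneously at all objects of its class. The assigned value is a function of terms other than the variable itself. A variable can still be updated from its old value by way of a private copy. Domains have polynomial size, and all assignments to a given variable together use a bounded number of terms.

**Lemma 6** *A parallel program can be transformed in polynomial time into an RCP-net of bounded parent size that is incoherent if and only if the program runs forever from some configuration of some tree.*

*Proof* Give the root a counter with values $(\iota,\varphi)$, where $\iota$ is an instruction and $\varphi\in\{0,1\}$. In each class, list the variables $A_1,\dots,A_l$, with $l\ge1$, and add bits $b_1,\dots,b_l$. While the counter is $(\iota,\varphi)$, allow the following flips.

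- If $\iota$ assigns $A_k$, then $A_k$ may flip to the assigned value.
- The bit $b_k$ may flip to $\varphi$ provided that $b_{k-1}=\varphi$ (for $k>1$) and that, if $\iota$ assigns $A_k$, this variable has the assigned value.
- If the last bit of every object is $\varphi$, the counter may flip to $(\iota',1-\varphi)$, where $\iota'$ is the next instruction.

The last condition is expressed by a minimum and a maximum for each class. Given the parent values, all counter flips start from the same parity, so they form a strict partial order. An infinite execution clearly gives an infinite sequence of flips.

Conversely, while the counter is fixed, each attribute flips at most once. A repeated cycle therefore consists of rounds of alternating parity. At the end of every round of parity $\varphi$, the bit $b_l$ equals $\varphi$, so it flips in every round. When it flips, $b_{l-1}$ equals $\varphi$, and it keeps this value until the round ends. By downward induction, every bit flips in every round. Hence each assignment is completed at all objects, and the rounds form an infinite execution. □

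We store long words by nested addressing, following Stockmeyer (1974). Since a cycle may start anywhere, the program must also cope with malformed configurations.

**Theorem 5** *If $H$ is a hierarchy of height $h$, then $\mathrm{Coh}(H,\Gamma)$ is $h$-EXPSPACE-hard.*

*Proof* Take a deterministic Turing machine that uses at most $\exp_h(m)$ cells, with $m$ polynomial in the input length, and put $\ell_k=\exp_k(m)$. Use a fixed alphabet with four tracks: a binary address, a binary pointer, a work track and a clock.

The *tape* of an $X_0$-object is a word stored in $m$ variables. For $k<h$, each $X_k$-object also has a variable *cell* holding one letter. An $X_{k+1}$-object *has tape* $w$, of length $\ell_{k+1}$, if all its members have tapes, every $i<\ell_{k+1}$ is on the address track of some member, and every member with address $i$ has cell $w_i$.

A *sweep* runs a deterministic letter-to-letter transducer over a tape, in either direction, and stores the final state. For each transducer we construct a level-$k$ subprogram with two properties.

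(i) From any of its instructions and any configuration, it eventually exits or stops.

(ii) From its first instruction, it exits if and only if all $X_k$-objects have tapes, and it has then swept each of them.

Apart from these tapes, the subprogram changes only lower-level pointers, the flag and its own working variables.

At level $0$, use one state variable per position and a straight-line program. At level $k+1$, proceed as follows.

1. Zero all pointers by a level-$k$ sweep. Initialize the transducer state of every $X_{k+1}$-object.
2. By a level-$k$ sweep, mark the $X_k$-objects whose address equals their pointer. For the reverse direction, compare with the bitwise complement of the pointer.
3. Stop unless every $X_{k+1}$-object has a marked member and all its marked members have the same cell. Apply the transducer to this letter, update the state, and write the output to the cells of the marked members.
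4. Increment all pointers by a level-$k$ sweep. Exit if some pointer overflows or there is no $X_k$-object. Otherwise return to step 2.

For the check in step 3, marked members set two variables $lo$ and $hi$ to their cell, the others set $lo=\top$ and $hi=\bot$, and the referenced object tests whether $\min lo=\max hi$. Results reach the flag through a maximum over the class.

We verify both properties by induction. For (i), the inner sweeps terminate. Once one of them has run from start to exit, all $X_k$-objects have tapes. Every further pass then increments their pointers, so the loop ends. For (ii), step 1 checks that all members have tapes. The loop visits each position once, in order, and checks it before changing it.

The main program repeats the following loop, using level-$h$ sweeps. It performs one step of the machine on the work track, increments the clock, and stops if the clock overflows. If the machine is in its accepting state, it rewrites the initial configuration and zeroes the clock. The base of the clock is a constant large enough for the clock to count all configurations of the machine. Since $h$ is fixed, the program has polynomial size, and each variable is assigned from a bounded number of terms.

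If the machine accepts, the program runs forever on a tree whose root has the initial tape. Conversely, by (i), an infinite execution passes through the main loop infinitely often. By (ii), it eventually operates on a well-formed tape. The clock then forces infinitely many resets, and between two resets lies an accepting computation. By Lemma 6, acceptance reduces to incoherence. The result follows because $h$-EXPSPACE is closed under complement. □

## 6 Related work

### 6.1 Preference networks

Goldsmith et al. (2008) proved that consistency of general cyclic CP-nets is PSPACE-complete. Their setting corresponds to the case $h=0$ of Theorem 1, where there are no references. Koriche (2012) introduced coherence over all skeletons and proved that acyclicity is sufficient. We know of no earlier published study of the associated decision problem. For relational probabilistic models, De Bona and Cozman (2018) study whether all ground dependency graphs are acyclic. That is a different condition, since a coherent preference network may have cyclic ground dependencies.

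### 6.2 Parameterized verification

Coherence is a termination property of a family of asynchronous systems. The closest earlier result is the undecidability of livelock freedom on unidirectional rings (Klinkhamer and Ebnenasir 2013), from which Theorem 3 takes its tiling and counting arguments. There, the unbounded length of the ring supplies one dimension of the tiling. In Corollary 1 the skeleton is a union of stars, and all unbounded storage lies in the multiplicities of values.

Stars with a leader and anonymous followers often have decidable verification problems. For example, liveness is decidable when they communicate through a shared register (Durand-Gasselin et al. 2015). Corollary 1 shows that letting the leader observe one median, mode or rounded mean already gives undecidability. Our moves of uncontrolled size resemble those of continuous counter systems, for which Balasubramanian (2024) proves undecidability in the presence of exact zero tests, resets or transfers. Two-attribute networks have none of these as primitives, and Sect. 4.2 does without them.

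Theorem 4 uses two standard ideas: lifting executions along coverings (Angluin 1980), and letting anonymous processes copy one another (see Esparza 2014). The complexity of verification on trees of bounded depth depends strongly on the communication model. Coverability for broadcast networks, for instance, is complete for classes of the fast-growing hierarchy (Balasubramanian and Schmidt 2026), whereas coherence costs one exponential per level.

## 7 Conclusions

For the aggregators considered here, coherence of RCP-nets is decidable exactly when there are no references, or when the references form a hierarchy and only minima and maxima are used. Any effective criterion for admitting cyclic RCP-nets must therefore reject some coherent networks, even among those with two attributes. Two directions remain open.

*Total orders* Our lower bounds hold for bipartite orderings, but they use table entries in which some values are incomparable. We do not know whether the coherence of two-attribute networks is decidable when every entry is a total order.

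*Small scales* Fourteen rating values suffice for undecidability with the median. The least such number is unknown, and so is the status of the usual five-star scale.
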